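# A Short Convergence Proof for a Distributed Observer on a Time-Varying, Strongly Connected Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of a theorem of Wang, Liu and Morse on distributed state estimation. The theorem concerns a jointly observable, continuous-time linear system and a network that switches, with a dwell time, among strongly connected graphs. It says that their observer attains any prescribed exponential rate once the local gains are suitably chosen and the coupling gain $g$ is large enough. The new proof rests on one elementary lemma: in a norm obtained by sorting the lengths of the agents' errors, one step of averaging and projecting is a strict contraction for every strongly connected neighbor graph. Since the norm does not depend on the graph, the dwell time assumption can be dropped, with no need for doubly stochastic weights. An explicit sufficient condition on $g$ is also derived.

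## I. Introduction

In distributed state estimation, each of $m$ agents measures one output $y_i=C_ix$ of a system $\dot x=Ax$ and must reconstruct $x$ with the help of its neighbors. Kim, Shim and Cho [1] proposed that each agent estimate what it can observe locally and obtain the rest by high-gain consensus. For fixed directed graphs the idea was developed in [2], [3]. Wang, Liu and Morse [4, Theorem 1] then proved that, under joint observability, any convergence rate can be attained when the graph switches among strongly connected graphs with a dwell time.

The proof in [4] has five steps:

1. The error system is put in block triangular form.
2. Stability of the coupling block for each fixed graph is imported from [3, Proposition 1].
3. Switching is handled with the dwell time lemma of [5].
4. The drift is restored with the Bellman–Gronwall lemma.
5. The two blocks are recombined by a convolution estimate.

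Further arguments in [4] cover average dwell time, and arbitrary switching when the weights are doubly stochastic. The later treatment in [6] follows the same plan. Koo, Lee and Shim [7] weaken the connectivity requirement when $A$ commutes with the projections on the agents' unobservable spaces. Their prescribed-rate result also passes through a triangular form and a fixed-graph stability theorem.

This paper replaces the five steps by one lemma, proved by counting neighbors, and one scalar differential inequality for the whole error vector. The error system is not transformed, no fixed-graph stability result is used, and switches are never counted. The only results taken from control theory are the observability decomposition and pole assignment, which are needed to define the observer. The proof applies to every measurable switching signal among strongly connected graphs, so it gives all three convergence results of [4] at once.

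Several ideas are borrowed. Sorting the agents' values and weighting them geometrically is a device of Hendrickx and Tsitsiklis [8], who showed that such sums are monotone in scalar cut-balanced consensus. The averaging and projecting maps were studied by Mou, Liu and Morse [9], who proved that sufficiently long products of them are contractions in a mixed matrix norm. That result is the closest predecessor of Lemma 1, and it was applied to hybrid and discrete-time observers in [10], [11]. Deducing agreement from equality in a convexity bound is a familiar step, used for example in [12]. Convergence without a dwell time is known for related flows that solve linear equations [13].

None of the results of [8]–[13] is assumed below. The contribution is the observation that sorting the *lengths* of the errors gives a strict contraction in a *single* step, and that this is enough to prove the theorem.

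### A. A Sorted Norm

Write $|\cdot|$ for the Euclidean norm and the matrix norm it induces, and a prime for transposition. Given $v=\text{column}\{v_1,\dots,v_m\}$ with $v_i\in\mathbb R^n$, list the lengths $|v_i|$ in decreasing order as $a_1\ge a_2\ge\dots\ge a_m$, and set

$$\|v\|=\sum_{k=1}^m \frac{a_k}{m^{k}}=\max_{\pi}\sum_{k=1}^m \frac{|v_{\pi(k)}|}{m^{k}}, \tag{1}$$

where $\pi$ ranges over all permutations of $\{1,\dots,m\}$. The two expressions agree because the weights decrease. The second is a maximum of finitely many norms, so $\|\cdot\|$ is a norm. It also shows that $\|u\|\le\alpha\|v\|$ whenever $|u_i|\le\alpha|v_i|$ for all $i$. This norm is a block version of the sorted $\ell_1$ norm used in statistics [14].

## II. Problem

The setting is that of [4]. There are $m>1$ agents, with labels in $\mathbf m=\{1,\dots,m\}$. Agent $i$ measures $y_i$, where

$$\dot x=Ax,\qquad y_i=C_ix,\qquad x\in\mathbb R^n. \tag{2}$$

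Let $\mathcal V_i$ be the unobservable space of $(C_i,A)$. The system is assumed to be *jointly observable*, which means that

$$\bigcap_{i\in\mathbf m}\mathcal V_i=0. \tag{3}$$

A *neighbor graph* is a directed graph on $\mathbf m$ with a self-arc at every vertex. An arc from $j$ to $i$ means that $j$ is a neighbor of $i$, so that agent $i$ receives agent $j$'s estimate. Let the finite set $\mathcal P$ index all strongly connected neighbor graphs. In graph $p\in\mathcal P$, agent $i$ has neighbor set $\mathcal N_i(p)$, of size $m_i(p)$.

The graph in force at time $t$ has index $\sigma(t)$. The *switching signal* $\sigma:[0,\infty)\to\mathcal P$ may be any measurable function, in particular any piecewise-constant one. Solutions of differential equations are absolutely continuous and satisfy the equations almost everywhere.

Given $\lambda>0$, the goal is for every agent's estimate $x_i$ to satisfy $x_i(t)-x(t)=O(e^{-\lambda t})$ from all initial states.

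## III. The Observer

With $P_i$ the orthogonal projection on $\mathcal V_i$ and $g>0$, the observer of [4] is

$$\dot x_i=(A+K_iC_i)x_i-K_iy_i-gP_i\Big(x_i-\frac1{m_i(\sigma(t))}\sum_{j\in\mathcal N_i(\sigma(t))}x_j\Big),\qquad i\in\mathbf m. \tag{4}$$

The matrices $K_i$ are also chosen as in [4]. Take $Q_i$ of full row rank with kernel $\mathcal V_i$. By the observability decomposition, the equations $Q_iA=\bar A_iQ_i$ and $C_i=\bar C_iQ_i$ define an observable pair $(\bar C_i,\bar A_i)$. By pole assignment [15], there is a $\bar K_i$ for which every eigenvalue of $F_i=\bar A_i+\bar K_i\bar C_i$ has real part less than $-\lambda$. Let $K_i$ be any solution of $Q_iK_i=\bar K_i$. Then

$$Q_i(A+K_iC_i)=F_iQ_i,\qquad Q_iP_i=0. \tag{5}$$

If $C_i=0$, then $P_i=I$, the matrix $Q_i$ is empty, and one takes $K_i=0$.

## IV. Analysis

Let $\epsilon_i=x_i-x$ and $\epsilon=\text{column}\{\epsilon_1,\dots,\epsilon_m\}$. For $p\in\mathcal P$, let $M_p$ be the linear map on $\mathbb R^{mn}$ that averages over neighbors and then projects:

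$$(M_pv)_i=P_i\Big(\frac1{m_i(p)}\sum_{j\in\mathcal N_i(p)}v_j\Big).$$

Subtracting (2) from (4) gives

$$\dot\epsilon_i=(A+K_iC_i)\epsilon_i-gP_i\epsilon_i+g(M_{\sigma(t)}\epsilon)_i. \tag{6}$$

Let $\bar A$ be block diagonal with blocks $A+K_iC_i$, and let $w$ be the vector with blocks $w_i=(I-P_i)\epsilon_i$. Then (6) reads

$$\dot\epsilon=-g\epsilon+(\bar A+gM_{\sigma(t)})\epsilon+gw. \tag{7}$$

### A. Stability under arbitrary switching

**Theorem 1.** *Suppose that (2) is jointly observable. Let $\lambda>0$ and choose the $K_i$ as in Section III. There is a number $g^*$ such that for each $g>g^*$ there is a constant $\kappa$ for which the error of the observer (4) satisfies*

$$\|\epsilon(t)\|\le\kappa e^{-\lambda t}\|\epsilon(0)\|,\qquad t\ge0,$$

*for all initial states and all measurable switching signals among strongly connected neighbor graphs. Neither $g^*$ nor $\kappa$ depends on the switching signal.*

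Since $|\epsilon_i|\le m\|\epsilon\|$, every agent's error decays at the prescribed rate. Restricting $\sigma$ to signals with a dwell time gives Theorem 1 of [4]. Restricting it to signals with an average dwell time, or to graphs with doubly stochastic averaging matrices, gives Corollary 1 and Theorem 2 of [4] respectively.

The proof uses one lemma.

**Lemma 1.** *If (3) holds, then $\|M_pv\|<\|v\|$ for every $p\in\mathcal P$ and every nonzero $v\in\mathbb R^{mn}$.*

**Proof.** Put $u=M_pv$ and omit $p$ from the notation. Let $a_1\ge\dots\ge a_m$ and $b_1\ge\dots\ge b_m$ be the sorted lengths of the blocks of $v$ and of $u$. Scale $v$ so that $a_1=1$. Orthogonal projection does not increase length, so for every neighbor $j$ of $i$,

$$1-|u_i|\ \ge\ \frac1{m_i}\sum_{l\in\mathcal N_i}(1-|v_l|)\ \ge\ \frac{1-|v_j|}{m}\ \ge\ 0. \tag{8}$$

Fix $k<m$ and consider $k$ agents with the longest blocks $u_i$. Together they have at least $k+1$ neighbors: themselves and, by strong connectivity, at least one other agent. Hence one of them has a neighbor $j$ with $|v_j|\le a_{k+1}$. That agent has $|u_i|\ge b_k$, so (8) gives

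$$1-b_k\ \ge\ \frac{1-a_{k+1}}{m},\qquad 1\le k<m. \tag{9}$$

Next, $b_m<1$. Indeed, because $P_i$ is an orthogonal projection,

$$|u_i|^2=\frac1{m_i}\sum_{j\in\mathcal N_i}u_i'v_j. \tag{10}$$

If every $u_i$ had length 1, then (10) and $|v_j|\le1$ would force $v_j=u_i$ for all $j\in\mathcal N_i$, including $j=i$. Thus $v_j=v_i\in\mathcal V_i$ along every arc from $j$ to $i$. By connectivity, all the $v_i$ would be the same unit vector, lying in every $\mathcal V_i$. This contradicts (3).

Divide (9) by $m^k$, sum over $k<m$, and use $b_m<1$ and $a_1=1$ to get

$$\sum_{k=1}^m\frac{1-b_k}{m^k}\ >\ \sum_{k=1}^{m-1}\frac{1-a_{k+1}}{m^{k+1}}\ =\ \sum_{k=1}^m\frac{1-a_k}{m^k}.$$

By (1), this says that $\|u\|<\|v\|$. ∎

**Proof of Theorem 1.** By (5) and (6), $\frac{d}{dt}(Q_i\epsilon_i)=F_i(Q_i\epsilon_i)$. Since $w_i=Q_i'(Q_iQ_i')^{-1}Q_i\epsilon_i$, there is a constant $c$, independent of $g$ and $\sigma$, such that

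$$\|w(t)\|\le c\,e^{-\lambda t}\|\epsilon(0)\|. \tag{11}$$

Define

$$\alpha=\max_{i\in\mathbf m}|A+K_iC_i|,\qquad \rho=\max_{p\in\mathcal P}\ \max_{\|v\|=1}\|M_pv\|.$$

Then $\|\bar Av\|\le\alpha\|v\|$ for all $v$. Also $\rho<1$, by Lemma 1 and compactness. Take

$$g>g^*=\frac{\lambda+\alpha}{1-\rho}, \tag{12}$$

so that $\mu=g(1-\rho)-\alpha$ exceeds $\lambda$.

The functions $\epsilon$ and $\|\epsilon\|$ are locally Lipschitz. At almost every $t$, both are differentiable and (7) holds. At such a time, the triangle inequality gives, as $h\downarrow0$,

$$\|\epsilon(t+h)\|\le(1-hg)\|\epsilon(t)\|+h(\alpha+g\rho)\|\epsilon(t)\|+hg\|w(t)\|+o(h).$$

Hence $\frac d{dt}\|\epsilon\|\le-\mu\|\epsilon\|+g\|w\|$ almost everywhere. Multiplying by $e^{\mu t}$, integrating and using (11) yields

$$\|\epsilon(t)\|\le\Big(e^{-\mu t}+gc\int_0^te^{-\mu(t-s)}e^{-\lambda s}\,ds\Big)\|\epsilon(0)\|\le\Big(1+\frac{gc}{\mu-\lambda}\Big)e^{-\lambda t}\|\epsilon(0)\|.\qquad ∎$$

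The two subsections that follow are supplements and are not needed for Theorem 1.

### B. An explicit condition on the gain

The condition on $g$ in [4] involves the dwell time and the decay constants of a matrix exponential for each graph. Condition (12) can be made explicit without either. Put

$$\theta=\min_{|q|=1}\ \max_{i\in\mathbf m}|(I-P_i)q|,$$

which is positive by (3) and compactness.

**Corollary 1.** *Under the hypotheses of Theorem 1, its error bound holds whenever*

$$g>\frac{4m^{m+2}(\lambda+\alpha)}{\theta^2},\qquad\text{where }\alpha=\max_{i\in\mathbf m}|A+K_iC_i|.$$

**Proof.** Keep the notation and scaling of the proof of Lemma 1. The final summation there shows that

$$\|v\|-\|u\|\ge m^{-m}(1-b_m). \tag{13}$$

It remains to bound $1-b_m$ from below. By (10),

$$\sum_{i\in\mathbf m}\sum_{j\in\mathcal N_i}|v_j-u_i|^2=\sum_{i\in\mathbf m}\sum_{j\in\mathcal N_i}\big(|v_j|^2-|u_i|^2\big)\le m^2(1-b_m^2)\le2m^2(1-b_m). \tag{14}$$

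Choose $r$ with $|v_r|=1$, and then $l$ with $|(I-P_l)v_r|\ge\theta$. Since $u_l\in\mathcal V_l$, it follows that $|v_r-u_l|\ge\theta$.

If $l\ne r$, take a simple directed path $r,i_1,\dots,i_d=l$ and form the chain $v_r,u_{i_1},v_{i_1},u_{i_2},\dots,u_{i_d}$. If $l=r$, use the chain $v_r,u_r$. In either case the chain has at most $2(m-1)$ steps, and their squared lengths are distinct terms on the left of (14). The triangle and Cauchy–Schwarz inequalities give

$$\theta^2\le4(m-1)m^2(1-b_m).$$

Combining this with (13) and $\|v\|\le1/(m-1)$ gives $1-\|u\|/\|v\|\ge\theta^2/(4m^{m+2})$. Hence $1-\rho\ge\theta^2/(4m^{m+2})$, and (12) holds. ∎

This is a worst-case condition over all strongly connected graphs and all switching signals. For a particular network, a much smaller gain may suffice.

### C. Stability with general weights

Suppose that the average in (4) is replaced by $\sum_{j\in\mathcal N_i(\sigma(t))}s_{ij}(t)x_j$.

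**Corollary 2.** *Fix $\beta\in(0,1)$. Suppose that the weights are measurable, that $s_{ij}(t)\ge\beta$ for $j\in\mathcal N_i(\sigma(t))$, and that each agent's weights sum to 1. Then, under its other hypotheses, Theorem 1 remains true, with $g^*$ and $\kappa$ depending on the weights only through $\beta$.*

**Proof.** Replace $m^{-k}$ by $\beta^k$ in (1), which gives an equivalent norm. With weighted averages, (8) and (9) hold with $\beta$ in place of $1/m$, and the argument from (10) is unchanged. So Lemma 1 holds for every admissible graph and choice of weights. The admissible weights for each graph form a compact set, so the maximum $\rho$ over all graphs and weights is still less than 1. The proof of Theorem 1 now applies as written. ∎

## V. Conclusion

For a jointly observable system, averaging and projecting over any strongly connected neighbor graph is a contraction in the single norm (1). The convergence theorem of Wang, Liu and Morse follows from this by one differential inequality, and holds without a dwell time. Strong connectivity at each instant is used in Lemma 1, so networks that are connected only over time intervals are not covered.

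## References

[1] T. Kim, H. Shim, and D. D. Cho. Distributed Luenberger observer design. *Proc. 55th IEEE Conference on Decision and Control*, pages 6928–6933, 2016.

[2] W. Han, H. L. Trentelman, Z. Wang, and Y. Shen. A simple approach to distributed observer design for linear systems. *IEEE Transactions on Automatic Control*, 64(1):329–336, 2019.

[3] L. Wang, J. Liu, and A. S. Morse. A distributed observer for a continuous-time linear system. *Proc. American Control Conference*, pages 86–89, 2019.

[4] L. Wang, J. Liu, and A. S. Morse. A distributed observer for a continuous-time linear system with time-varying network. arXiv:2003.02134, 2020.

[5] A. S. Morse. Supervisory control of families of linear set-point controllers, Part I: Exact matching. *IEEE Transactions on Automatic Control*, 41(10):1413–1431, 1996.

[6] L. Wang, J. Liu, B. D. O. Anderson, and A. S. Morse. Split-spectrum based distributed state estimation for linear systems. arXiv:2210.01232, 2022.

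[7] S. Koo, J. G. Lee, and H. Shim. On stability of a distributed observer over switching networks: The case of commutative coupling. arXiv:2609.26065, 2026.

[8] J. M. Hendrickx and J. N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems (extended version). arXiv:1102.2361, 2011.

[9] S. Mou, J. Liu, and A. S. Morse. A distributed algorithm for solving a linear algebraic equation. *IEEE Transactions on Automatic Control*, 60(11):2863–2878, 2015.

[10] L. Wang, A. S. Morse, D. Fullmer, and J. Liu. A hybrid observer for a distributed linear system with a changing neighbor graph. *Proc. 56th IEEE Conference on Decision and Control*, pages 1024–1029, 2017.

[11] L. Wang, J. Liu, A. S. Morse, and B. D. O. Anderson. A distributed observer for a discrete-time linear system. *Proc. 58th IEEE Conference on Decision and Control*, 2019. arXiv:1903.05486.

[12] D. Fullmer, L. Wang, and A. S. Morse. A distributed algorithm for computing a common fixed point of a family of paracontractions. arXiv:1602.01483, 2016.

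[13] G. Shi, B. D. O. Anderson, and U. Helmke. Network flows that solve linear equations. arXiv:1510.05176, 2015.

[14] M. Bogdan, E. van den Berg, C. Sabatti, W. Su, and E. J. Candès. SLOPE: Adaptive variable selection via convex optimization. *Annals of Applied Statistics*, 9(3):1103–1140, 2015.

[15] W. M. Wonham. On pole assignment in multi-input controllable linear systems. *IEEE Transactions on Automatic Control*, 12(6):660–665, 1967.
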